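# Model Selection with Estimated Factors: A Short Proof of a Corrected Consistency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djogbenou (2019) states that Monte Carlo leave-$d$-out cross-validation and a rescaled residual bootstrap select the smallest correct set of principal components in a factor-augmented regression with strong factors and conditionally independent, homoscedastic errors. We give one short argument for both procedures. It needs neither Shao's theorem for observed regressors nor a bootstrap central limit theorem. The statements require a correction, because the original proofs use two conditions that are not among their hypotheses. One is a rate for the factor rotation. The other, for cross-validation only, is uniform invertibility of the construction-sample designs. Counterexamples show that neither can be omitted. With these conditions, we prove consistency under a subset of the original assumptions, and the number of splits need only diverge.

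**Keywords:** Factor models, consistent model selection, cross-validation, bootstrap, rotation matrix.

**JEL classification:** C38, C52, C55.

## 1 Introduction

A factor-augmented regression is estimated in two steps. Principal components are extracted from a panel of $N$ series observed over $T$ periods, and some of them are then used as regressors. The question is which ones to keep.

For observed regressors, Shao (1993) showed that cross-validation finds the smallest correct model when the size $\kappa$ of the construction sample diverges more slowly than $T$. Shao (1996) obtained a bootstrap counterpart. For estimated factors, Groen and Kapetanios (2013) and Fosten (2017) studied information criteria. The closest work is Djogbenou (2019), henceforth D19, whose Theorems 1 and 3 extend Shao's two results to estimated factors. All our references are to the February 2019 version of that paper, and we know of no other proof of these theorems.

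D19 compares the cross-validation criterion, term by term and up to $o_P(1/\kappa)$, with the criterion based on the true factors. This takes fourth-moment bounds for the factor errors on subsamples and cross-product bounds from Gonçalves and Perron (2014). The selection step is then supplied by Shao (1993, Theorem 2). The bootstrap needs a separate argument through a central limit theorem.

We avoid that comparison. The estimated factors are functions of the panel, so they are fixed regressors once we condition on it. Each fitted vector then lies in a fixed subspace of bounded dimension, and its inner product with the noise is negligible. Pythagoras' theorem splits the remaining loss into a squared bias and a variance term. A mean-square bound on the factor errors controls the bias, and the variance term requires only consistency of the factors. The only external results in the consistency proofs are Weyl's inequality and, for the bootstrap, the Davis–Kahan inequality.

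The theorems of D19 cannot be proved exactly as printed, since Section 4 gives counterexamples. We prove them after adding Conditions A and B below, which are weak forms of two properties that the original proofs use without assuming. Condition A holds when the sample second moments of the factors and loadings converge at the usual rates. Condition B holds when the number of splits is subexponential in $\kappa$. No other hypothesis is strengthened, and several are dropped.

Some ingredients are borrowed. The limiting penalty is Shao's. Comparing a criterion with its loss follows Li (1987), and projecting the noise to bound a cross term is a standard device in least-squares oracle inequalities. The factor rate is due to Bai and Ng (2002), and we reprove it by the matrix argument of Bai and Ng (2020). The limit of the rotation matrix is due to Bai (2003). Jiang, Uematsu, and Yamagata (2023) stress that the coefficients on estimated factors depend on a sample rotation, which is the phenomenon behind Condition A.

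Section 2 gives the model, Section 3 the results and Section 4 the counterexamples. Section 5 concludes, and the proofs are in the Appendix.

## 2 Settings and Assumptions

We observe $y$, $W$ and $X$, where

$$y=\mu+\varepsilon,\qquad \mu=F\alpha+W\beta,\qquad X=F\Lambda'+e .$$

The matrices $F$, $W$ and $X$ have $T$ rows and $r$, $q$ and $N$ columns, respectively, with $r$ and $q$ fixed and known. Their $t$th rows are $F_t'$, $W_t'$ and $X_t'$, and the $i$th row of $\Lambda$ is $\lambda_i'$. Only a subvector $F_t^0$ of $F_t$ enters the regression, so the other entries of $\alpha$ are zero.

Put $Z=(F,W)$, $\hat\Sigma_F=F'F/T$ and $\hat\Sigma_\Lambda=\Lambda'\Lambda/N$. We write $\|\cdot\|$ for the Frobenius norm and $C$ for a generic constant. For a random $x\ge0$, $O_P(x)$ means $x\cdot O_P(1)$. Throughout,

$$n=\min\{N,T\},\qquad \kappa\to\infty,\qquad \kappa/n\to0. \tag{1}$$

**Assumption 1. (factor model)**

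(a) $\hat\Sigma_F\to_P\Sigma_F>0$ and $\hat\Sigma_\Lambda\to_P\Sigma_\Lambda>0$, and $\Sigma_F\Sigma_\Lambda$ has distinct eigenvalues.

(b) $\mathrm E e_{it}^8\le C$. With $\gamma_{tu}=\mathrm E(e_t'e_u)/N$, we have $T^{-1}\sum_{t,u}|\gamma_{tu}|\le C$ and $\mathrm E|e_t'e_u/N-\gamma_{tu}|^4\le C/N^2$.

(c) $T^{-1}\sum_t\mathrm E\|N^{-1/2}\Lambda'e_t\|^2\le C$.

**Assumption 2. (regression)**

(a) Given $(X,F,W)$, the $\varepsilon_t$ are independent with mean zero and variance $\sigma^2>0$.

(b) $\mathrm E\|Z_t\|^8\le C$, $\mathrm E\varepsilon_t^8\le C$ and $Z'Z/T\to_P\Sigma_Z>0$.

Assumption 1 is contained in Assumptions 1 and 2(d) of D19. Assumption 2 is contained in its Assumption 3, where independence is specified in the paragraph following the display.

Let $\tilde V$ be the diagonal matrix of the $r$ largest eigenvalues of $XX'/(NT)$, in decreasing order. Let $\tilde F$ hold the corresponding eigenvectors, with $\tilde F'\tilde F/T=I$. Write $\Sigma_F^{1/2}\Sigma_\Lambda\Sigma_F^{1/2}=QV_0Q'$, where $Q$ is orthogonal and $V_0$ is diagonal and decreasing. Define

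$$H=\tilde V^{-1}\frac{\tilde F'F}{T}\hat\Sigma_\Lambda,\qquad H_0=Q'\Sigma_F^{-1/2}.$$

Signs affect neither procedure, so we give each column of $\tilde F$ a nonnegative inner product with the same column of $FH_0'$. Lemma 6.1 shows that $H_0=\operatorname{plim}H$, which is the definition of $H_0$ in D19.

## 3 Model Selection

For $m\subseteq\{1,\dots,r\}$, let $\hat Z(m)$ consist of the columns $m$ of $\tilde F$, followed by $W$. Define $Z(m)$ in the same way from $FH_0'$. Both matrices have $p(m)=|m|+q$ columns. Let $\hat P(m)$ and $P(m)$ be the orthogonal projections on their column spaces, and put $\hat Z=(\tilde F,W)$.

Following D19, we call $m$ *correct* if $F_t^0$ is a fixed linear function of the coordinates $m$ of $H_0F_t$. The smallest correct set is denoted by $m_0$. The next assumption is Assumption 4(a) of D19.

**Assumption 3. (identifiability)** For every incorrect $m$, $\|(I-P(m))\mu\|^2/T$ is bounded away from zero in probability.

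Set

$$a=(H')^{-1}\alpha,\qquad a_0=(H_0')^{-1}\alpha,\qquad\text{so that}\qquad F\alpha=FH'a=FH_0'a_0 .$$

If $m$ is correct, then $a_0$ vanishes outside $m$, because the columns of $FH_0'$ are linearly independent with probability tending to one. Conversely, if $a_0$ vanishes outside $m$, then $P(m)\mu=\mu$, and $m$ is correct by Assumption 3. Thus $m_0$ is the support of $a_0$, and the correct sets are its supersets.

### 3.1 A Common Selection Argument

The set $m_0$ is defined through $H_0$, but the estimated factors track $FH'$. The following condition links the two.

**Condition A. (rotation)** $\sqrt\kappa\,a_j\to_P0$ for every $j\notin m_0$.

D19 uses the bound $\|\tilde F-FH_0'\|^2/T=O_P(1/n)$, for example to obtain its displays (22) and (24). By Lemma 6.1, that bound forces $H-H_0=O_P(n^{-1/2})$, which implies Condition A.

Define the bias of a candidate and its scaled size by

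$$\nu(m)=(I-\hat P(m))\mu,\qquad \Delta(m)=\frac\kappa T\|\nu(m)\|^2 .$$

**Lemma 3.1.** *Suppose that Assumptions 1–3 and (1) hold. Let $\hat m$ minimize a criterion $S$ such that, for every $m$,*

$$\Delta(m)\to_P\infty\ \Rightarrow\ S(m)\to_P\infty,\qquad\quad \Delta(m)\to_P0\ \Rightarrow\ S(m)\to_P\sigma^2p(m). \tag{2}$$

*Under Condition A, $\Pr(\hat m=m_0)\to1$. If instead $\sqrt\kappa|a_j|\to_P\infty$ for some $j\notin m_0$, then $\Pr(\hat m=m_0)\to0$.*

We shall show that both criteria satisfy (2) after a centering and a scaling that do not depend on $m$.

### 3.2 Leave-d-out Cross-validation

Draw $b$ validation samples $s\subset\{1,\dots,T\}$ of size $d=T-\kappa$, uniformly and independently of each other and of the data. The complement $c$ of $s$ is the construction sample. Subscripts $s$ and $c$ select rows, and $\langle\cdot\rangle$ denotes the average over the $b$ splits. The criterion is

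$$CV_d(m)=\frac1d\Big\langle\big\|y_s-\hat Z_s(m)\big(\hat Z_c(m)'\hat Z_c(m)\big)^{-1}\hat Z_c(m)'y_c\big\|^2\Big\rangle .$$

**Condition B. (construction samples)** With probability tending to one, all $b$ matrices $\hat Z_c'\hat Z_c/\kappa$ are invertible, and $\max_c\|(\hat Z_c'\hat Z_c/\kappa)^{-1}\|=O_P(1)$.

Assumption 4(c) of D19 gives this property for the true factors. The proof there also uses it for the estimated factors, when it bounds the terms $B_{1111s}$ and $B_{1112s}$.

**Theorem 1.** *Suppose that Assumptions 1–3, (1) and Condition B hold, and that $b\to\infty$. Let $\hat m$ minimize $CV_d$. Under Condition A,*

$$\Pr(\hat m=m_0)\to1 .$$

*If instead $\sqrt\kappa|a_j|\to_P\infty$ for some $j\notin m_0$, then $\Pr(\hat m=m_0)\to0$.*

This is the corrected form of Theorem 1 of D19. The requirement $T^2/(\kappa^2b)\to0$ is weakened to $b\to\infty$. We do not use Assumptions 3(c) and 4(b)–(f) of D19, or any part of its Assumption 2 other than (d).

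### 3.3 Bootstrap Rule

Let $\tilde\Lambda=X'\tilde F/T$ and $\hat e=X-\tilde F\tilde\Lambda'$. The bootstrap panel is $X^*=\tilde F\tilde\Lambda'+e^*$, where $e^*_{it}=\hat e_{it}\eta_{it}$. The multipliers $\eta_{it}$ are i.i.d. with mean zero and variance one, and independent of the data. Extract $\tilde F^*$ from $X^*$, and let $P^*(m)$ project on the span of $W$ and the columns $m$ of $\tilde F^*$.

Let $\hat\varepsilon$ be the residual from regressing $y$ on $\hat Z$. Independently of $\eta$, draw the $\varepsilon_t^*$ with replacement from the centered entries of $\hat\varepsilon$, rescaled so that

$$\mathrm E^*\varepsilon^*\varepsilon^{*\prime}=\frac T\kappa\hat\sigma^2I,\qquad \hat\sigma^2=\frac1{T-r-q}\sum_t(\hat\varepsilon_t-\bar{\hat\varepsilon})^2 .$$

As in the proof of Theorem 3 of D19, the criterion is the exact bootstrap expectation

$$\hat\Gamma_\kappa(m)=\frac1T\,\mathrm E^*\big\|y-P^*(m)\big(\hat P(m)y+\varepsilon^*\big)\big\|^2 .$$

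**Theorem 2.** *Suppose that Assumptions 1–3 and (1) hold, with $\mathrm E\|\lambda_i\|^4\le C$ and $\mathrm E\eta_{it}^4\le C$. Let $\hat m$ minimize $\hat\Gamma_\kappa$. Under Condition A,*

$$\Pr(\hat m=m_0)\to1 .$$

*If instead $\sqrt\kappa|a_j|\to_P\infty$ for some $j\notin m_0$, then $\Pr(\hat m=m_0)\to0$.*

This is the corrected form of Theorem 3 of D19. The moment bound on the loadings is all that we retain of the conditions imported there from Gonçalves and Perron (2014).

### 3.4 When the Two Conditions Hold

The next result is not used in the proofs of the theorems.

**Proposition 3.2.** *Suppose that Assumptions 1–3 and (1) hold.*

*(a) Condition A holds if $\|\hat\Sigma_F-\Sigma_F\|+\|\hat\Sigma_\Lambda-\Sigma_\Lambda\|=o_P(\kappa^{-1/2})$. In particular, the rates $T^{-1/2}$ and $N^{-1/2}$ suffice.*

*(b) Condition B holds if $\log b=o(\kappa)$.*

*(c) Condition B holds for arbitrary $b$ if $T=o(\kappa N^2)$ and*

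$$\max_c\|Z_s'Z_s/d-Z_c'Z_c/\kappa\|\to_P0,\qquad T^{-1}\sum_t\mathrm E\|N^{-1/2}\Lambda'e_t\|^4\le C .$$

The two displayed requirements follow from Assumptions 4(c) and 4(e) of D19. Thus Condition B adds nothing to the original hypotheses when $\sqrt T/N$ is bounded.

## 4 Counterexamples

**Example 1. (Condition A cannot be omitted)** Take $r=2$, $q=0$, $N=T$, $\kappa=\lfloor\sqrt T\rfloor$ and $b=T^2$. Let all the $F_{1t}$, $F_{2t}$, $e_{it}$ and $\varepsilon_t$ be independent symmetric signs, and put

$$y_t=F_{1t}+\varepsilon_t,\qquad \lambda_i=\big(2,\ (-1)^i+1/\log(i+1)\big)' .$$

Then $\Sigma_F=I$, $\Sigma_\Lambda=\operatorname{diag}(4,1)$, $H_0=I$ and $m_0=\{1\}$.

All hypotheses of Theorems 1 and 3 of D19 hold. The moment and dependence conditions follow from boundedness and independence. Its Assumption 4(c) follows from Hoeffding's inequality and a union bound over the splits. Condition B holds by Proposition 3.2(b).

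Since $\hat\Sigma_F=I+O_P(T^{-1/2})$, the $(1,2)$ entry of the second relation in (5) below reads

$$(\tilde V_{11}-\hat\Sigma_{\Lambda,22})H_{12}=H_{11}\hat\Sigma_{\Lambda,12}+O_P(T^{-1/2}).$$

Here $\hat\Sigma_{\Lambda,12}\sim2/\log T$, so $H_{12}\log T\to_P2/3$. The equation $H'a=(1,0)'$ then gives $a_2\log T\to_P-2/3$. Hence $\sqrt\kappa|a_2|\to_P\infty$. By Theorems 1 and 2, both procedures select $m_0$ with probability tending to zero.

**Example 2. (Condition B cannot be omitted)** Take $r=1$, $q=0$, $F_t=\lambda_i=1$ and $y_t=F_t+\varepsilon_t$, with independent symmetric errors $\varepsilon_t=\pm1/2$. Independently of them, let the $\xi_{it}$ be i.i.d. uniform on $(0,1)$, and set

$$X_{it}=\frac{\exp(-1/\xi_{it})}{\mathrm E\exp(-1/\xi_{it})} .$$

The errors $e_{it}=X_{it}-1$ are i.i.d., bounded and centered. With $\kappa=\lfloor\sqrt N\rfloor$, $b=T^2$ and any $T\ge N$, all hypotheses of Theorem 1 of D19 hold. Moreover $m_0=\{1\}$, so Condition A is vacuous.

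Let $Y_c=(\max_{i\le N,\,t\in c}X_{it})^{-2}$. Its mean is infinite, since $\int_0^1\exp(2/x)x^{N\kappa-1}dx=\infty$. Disjoint construction samples give independent values of $Y_c$, and two independent samples meet with probability at most $\kappa^2/T$. For every $k>0$, the average $\langle\min\{Y_c,k\}\rangle$ therefore has variance at most $k^2(1/b+\kappa^2/T)$. Thus $\langle Y_c\rangle\to_P\infty$ as $T\to\infty$ with $N$ fixed. Choose $T=T(N)\ge N$ so large that $\Pr(\langle Y_c\rangle<N)\le1/N$.

The matrix $XX'$ has positive entries, so its leading eigenvector $\tilde F$ is positive. We have $\tilde F=XX'\tilde F/(NT\tilde V)$, with $\tilde V\to_P1$ and $T^{-1}\sum_t\tilde F_t\le1$. Hence, with probability tending to one, $\tilde F_t\le C\max_iX_{it}$ for all $t$.

On that event $\|\tilde F_s\|^2\ge T-C\kappa$. Since $y_t\ge1/2$, the slope fitted on $c$ is at least $1/(2\max_{t\in c}\tilde F_t)\ge\sqrt{Y_c}/C$. Consequently,

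$$CV_d(\{1\})\ge\langle Y_c\rangle/C-9/4\to_P\infty,\qquad CV_d(\emptyset)\le9/4 .$$

Cross-validation selects the incorrect empty set with probability tending to one.

## 5 Conclusion

Once we condition on the panel, both selection rules reduce to least-squares geometry and second-moment calculations. Under Assumptions 1–3 and the rate and moment conditions of the theorems, the bootstrap is consistent given Condition A, and cross-validation is consistent given Conditions A and B. Neither condition follows from the hypotheses of D19, and Proposition 3.2 gives simple sufficient conditions for each.

## 6 Appendix: Proofs of Results in Section 3

We first state two auxiliary results.

**Lemma 6.1.** *Under Assumptions 1–2 and (1), the following hold.*

*(a) $\tilde V\to_PV_0$ and $\|\tilde F-FH'\|^2/T=O_P(1/n)$.*

*(b) $H-H_0=O_P(\rho)$, where $\rho=n^{-1/2}+\|\hat\Sigma_F-\Sigma_F\|+\|\hat\Sigma_\Lambda-\Sigma_\Lambda\|$.*

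*In particular, $\|\hat Z(m)-Z(m)\|^2=o_P(T)$, and $\hat Z(m)'\hat Z(m)/T$ has a positive definite limit $\Sigma(m)$.*

In the next lemma, $\langle\cdot\rangle$ is either the average over the splits or the expectation over the multipliers $\eta$. An object is *exogenous* if it is a function of $(X,F,W)$ and of the splits or multipliers.

**Lemma 6.2.** *Under Assumption 2(a), the following hold.*

*(a) If $M$ is an exogenous matrix, then $\langle\|M\varepsilon\|^2\rangle=O_P(\langle\|M\|^2\rangle)$.*

*(b) If $w$ lies in an exogenous subspace of dimension at most $r+q+1$, then $\langle\varepsilon'w\rangle=O_P(\langle\|w\|^2\rangle^{1/2})$. The vector $w$ may depend on $\varepsilon$.*

*(c) If $x_1,\dots,x_T\ge0$ are independent of the splits, then $\langle\sum_{t\in c}x_t\rangle=O_P(\frac\kappa T\sum_{t=1}^Tx_t)$.*

**Proof of Lemma 6.1.** Let $R=(XX'-F\Lambda'\Lambda F')/(NT)$. Its entries satisfy

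$$T|R_{tu}|\le\|F_t\|\frac{\|\Lambda'e_u\|}N+\|F_u\|\frac{\|\Lambda'e_t\|}N+\Big|\frac{e_t'e_u}N-\gamma_{tu}\Big|+|\gamma_{tu}| . \tag{3}$$

Square and average over $(t,u)$. Since $|\gamma_{tu}|\le C$, Assumption 1 gives $\|R\|^2=O_P(1/n)$.

By Weyl's inequality, the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. The nonzero eigenvalues of $F\Lambda'\Lambda F'/(NT)$ are those of $\hat\Sigma_F\hat\Sigma_\Lambda$, so $\tilde V\to_PV_0$. The eigenvector equation is

$$\tilde F-FH'=R\tilde F\tilde V^{-1}, \tag{4}$$

and (a) follows.

By definition $H=O_P(1)$. Substituting (a) in $\tilde F'\tilde F/T=I$ and in the definition of $H$ gives

$$H\hat\Sigma_FH'=I+O_P(n^{-1/2}),\qquad \tilde VH=H\hat\Sigma_F\hat\Sigma_\Lambda+O_P(n^{-1/2}). \tag{5}$$

Thus $J=HH_0^{-1}$ satisfies $JJ'=I+O_P(\rho)$ and $\tilde VJ=JV_0+O_P(\rho)$. As $V_0$ has distinct diagonal entries, the second relation makes the off-diagonal entries of $J$ of order $O_P(\rho)$. The first then makes the diagonal entries $\pm1+O_P(\rho)$. The signs are positive by our convention, because $\tilde F'FH_0'/T=J+O_P(\rho)$. This proves (b). □

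**Proof of Lemma 6.2.** Given the exogenous variables, $\|M\varepsilon\|^2$ has mean $\sigma^2\|M\|^2$. Given the $x_t$, the sum $\sum_{t\in c}x_t$ has mean $\frac\kappa T\sum_tx_t$. Markov's inequality gives (a) and (c).

For (b), let $\Pi$ project on the subspace. Then $|\langle\varepsilon'w\rangle|\le\langle\|\Pi\varepsilon\|^2\rangle^{1/2}\langle\|w\|^2\rangle^{1/2}$, and (a) applies with $\|\Pi\|^2\le r+q+1$. □

**Proof of Lemma 3.1.** Write $\mu=(\tilde Fa+W\beta)+(FH'-\tilde F)a$. By Lemma 6.1, the last term has squared norm $O_P(T/n)=o_P(T/\kappa)$. The squared distance from $\tilde Fa+W\beta$ to the span of $\hat Z(m)$ equals $T\sum_{j\notin m}a_j^2$ times a number between the extreme eigenvalues of $\hat Z'\hat Z/T$. These eigenvalues have positive limits. Hence $\Delta(m)$ tends to $0$ or to $\infty$ whenever $\kappa\sum_{j\notin m}a_j^2$ does.

An incorrect $m$ omits some $j$ with $a_j\to_Pa_{0j}\ne0$, so $S(m)\to_P\infty$. Under Condition A, every correct $m$ has $S(m)\to_P\sigma^2p(m)$, and this limit is uniquely smallest at $m_0$. There are finitely many candidates, so the first claim follows.

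In the second case $S(m_0)\to_P\infty$, while $S(\{1,\dots,r\})\to_P\sigma^2(r+q)$. □

**Proof of Theorem 1.** Fix $m$ and drop it from $p$, $\nu$ and $\Delta$. By Lemma 3.1, it suffices to verify (2) for

$$S=\frac\kappa T\Big(d\,CV_d(m)-\langle\|\varepsilon_s\|^2\rangle\Big).$$

Predictions are unchanged if we use the regressors $U=\hat Z(m)\Sigma(m)^{-1/2}$. Put $\bar U=Z(m)\Sigma(m)^{-1/2}$ and $G_c=U_c'U_c/\kappa$. Then

$$U'U/T\to_PI,\qquad\|U-\bar U\|^2=o_P(T),\qquad \mathrm E\|\bar U_t\|^8\le C,\qquad K:=\max_c\|G_c^{-1}\|=O_P(1).$$

The last bound follows from Condition B, since passing to a principal submatrix cannot lower the smallest eigenvalue. We work on the exogenous event that all the $G_c$ are invertible.

*Part 1: bias and variance.* Write $\mu=U\delta+\nu$, where $U'\nu=0$. Let $\hat\delta_c$ be the least-squares estimate on $c$. Then

$$\theta_c:=\sqrt\kappa(\hat\delta_c-\delta)=M_c(\nu_c+\varepsilon_c),\qquad M_c=G_c^{-1}U_c'/\sqrt\kappa .$$

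The prediction error is $\varepsilon_s+w$, where $w=\mu_s-U_s\hat\delta_c$ lies in the exogenous span of $\mu_s$ and $U_s$. Put $L=\frac\kappa T\langle\|w\|^2\rangle$. Padding $w$ with zeros and applying Lemma 6.2(b), we obtain

$$S=L+o_P(1)\sqrt L . \tag{6}$$

Let $P_c$ project on the span of $U_c$. Pythagoras' theorem, on the full sample and on $c$, gives

$$\begin{aligned}\|w\|^2&=\|\mu-U\hat\delta_c\|^2-\|\mu_c-U_c\hat\delta_c\|^2\\&=\|\nu\|^2+\|U\theta_c\|^2/\kappa-\|(I-P_c)\nu_c\|^2-\|P_c\varepsilon_c\|^2 .\end{aligned}$$

By Lemma 6.2(c) and (a), the last two terms have averages $O_P(\Delta)$ and $O_P(1)$. Therefore

$$L=(1+o_P(1))\,\Delta+(1+o_P(1))\,\langle\|\theta_c\|^2\rangle+o_P(1). \tag{7}$$

Equations (6) and (7) give the first implication in (2). For the second, assume $\Delta\to_P0$. It remains to show that $\langle\|\theta_c\|^2\rangle\to_P\sigma^2p$.

*Part 2: replacing $\theta_c$ by a sum.* Let $\bar G_c=\bar U_c'\bar U_c/\kappa$ and $\zeta_c=\bar U_c'\varepsilon_c/\sqrt\kappa$. The variance formula for a sample mean drawn without replacement gives $\mathrm E\|\bar G_c-\bar U'\bar U/T\|^2\le C/\kappa$. By Lemma 6.2(c),

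$$\langle\|G_c-\bar G_c\|\rangle=O_P\Big(\frac1T\sum_t\|U_tU_t'-\bar U_t\bar U_t'\|\Big)=o_P(1).$$

Thus $\langle\|\bar G_c-I\|\rangle$ and $\langle\|G_c-I\|\rangle$ are both $o_P(1)$. Next,

$$\|M_c-U_c'/\sqrt\kappa\|^2=\operatorname{tr}\big[(G_c^{-1}-I)(I-G_c)\big]\le(K+\sqrt p)\,\|G_c-I\| ,$$

and $\langle\|U_c-\bar U_c\|^2\rangle/\kappa=o_P(1)$ by Lemma 6.2(c). Hence $\langle\|M_c-\bar U_c'/\sqrt\kappa\|^2\rangle=o_P(1)$, and Lemma 6.2(a) gives $\langle\|M_c\varepsilon_c-\zeta_c\|^2\rangle=o_P(1)$.

Since $M_cM_c'=G_c^{-1}$, we also have $\langle\|M_c\nu_c\|^2\rangle\le K\langle\|\nu_c\|^2\rangle=O_P(\Delta)$. Therefore

$$\langle\|\theta_c-\zeta_c\|^2\rangle\to_P0 . \tag{8}$$

*Part 3: averaging over the splits.* Let $\pi_{tu}$ be the fraction of construction samples that contain both $t$ and $u$. Then

$$\langle\|\zeta_c\|^2\rangle-\sigma^2\langle\operatorname{tr}\bar G_c\rangle=\frac1\kappa\sum_{t,u}\pi_{tu}\,\bar U_t'\bar U_u\,\big(\varepsilon_t\varepsilon_u-\sigma^21_{\{t=u\}}\big). \tag{9}$$

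Given the splits, the variables multiplying $\pi_{tu}$, for $t\le u$, are centered and uncorrelated by Assumption 2(a). Their second moments are bounded by Hölder's inequality. Moreover $\pi_{tu}\le\pi_{tt}$, $\sum_u\pi_{tu}=\kappa\pi_{tt}$, and $b\pi_{tt}$ is binomial with parameters $b$ and $\kappa/T$. The second moment of (9) is therefore at most

$$\frac C{\kappa^2}\sum_{t,u}\mathrm E\pi_{tu}^2\le\frac C\kappa\sum_t\mathrm E\pi_{tt}^2\le C\Big(\frac\kappa T+\frac1b\Big)\to0 .$$

As $\langle\operatorname{tr}\bar G_c\rangle\to_Pp$, we get $\langle\|\zeta_c\|^2\rangle\to_P\sigma^2p$. By (8) and the triangle inequality, $\langle\|\theta_c\|^2\rangle$ has the same limit. □

**Proof of Theorem 2.** Fix $m$ and drop it from the notation. Now $\langle\cdot\rangle$ is the expectation over $\eta$. Note that $P^*$ is exogenous.

*Part 1: the projection moves little.* We show that $D=\|(I-P^*)\hat P\|^2$ satisfies $\langle D\rangle=O_P(1/n)$. Since $\tilde\Lambda'\tilde\Lambda/N=\tilde V$,

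$$R^*:=\frac{X^*X^{*\prime}}{NT}-\frac{\tilde F\tilde V\tilde F'}T=\frac{e^*\tilde\Lambda\tilde F'+\tilde F\tilde\Lambda'e^{*\prime}+e^*e^{*\prime}}{NT}.$$

Independence of the multipliers gives

$$\langle\|e^*\tilde\Lambda\tilde F'\|^2\rangle=\sum_i\|\tilde F\tilde\lambda_i\|^2\sum_t\hat e_{it}^2,\qquad \langle\|e^*e^{*\prime}\|^2\rangle\le\sum_i\Big(\sum_t\hat e_{it}^2\Big)^2+C\sum_t\Big(\sum_i\hat e_{it}^2\Big)^2 .$$

By the singular value decomposition, each of $\tilde F\tilde\Lambda'$ and $\hat e$ is obtained from $X$ by an orthogonal projection on the left, and also by one on the right. Their rows and columns are thus no longer than those of $X$. By the Cauchy–Schwarz inequality and the fourth moments of $\lambda_i$, $F_t$ and $e_{it}$,

$$\langle\|R^*\|^2\rangle\le C\,\frac{N+T}{(NT)^2}\sum_{i,t}X_{it}^4=O_P(1/n).$$

We use the Davis–Kahan inequality in the form given by Yu, Wang, and Samworth (2015, Theorem 2). Let $\Omega$ and $\Omega^*$ be symmetric, and let the $j$th largest eigenvalue of $\Omega$ be at distance $g>0$ from its other eigenvalues. Then the angle $\phi_j$ between the $j$th eigenvectors of the two matrices satisfies $\sin\phi_j\le2\|\Omega^*-\Omega\|/g$.

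Take $\Omega=\tilde F\tilde V\tilde F'/T$ and $\Omega^*=\Omega+R^*$. For $j\le r$, Lemma 6.1(a) gives $1/g=O_P(1)$. Since $P^*W=W$,

$$D\le\|(\hat Z(m)'\hat Z(m))^{-1}\|\,\|(I-P^*)\hat Z(m)\|^2\le O_P(1)\sum_{j\in m}\sin^2\phi_j\le O_P(1)\|R^*\|^2 .$$

The $O_P(1)$ factors do not depend on $\eta$, so $\langle D\rangle=O_P(1/n)$.

*Part 2: bias and variance.* Integrating out $\varepsilon^*$ gives the exact formula

$$T\hat\Gamma_\kappa=\langle\|\varepsilon+w\|^2\rangle+\frac T\kappa\hat\sigma^2\langle\operatorname{tr}P^*\rangle,\qquad w=\mu-P^*\hat Py=\nu-\hat P\varepsilon+(I-P^*)\hat Py .$$

Put $L=\frac\kappa T\langle\|w\|^2\rangle$. We have $\|\hat P\varepsilon\|^2=O_P(1)$ and $\langle\|(I-P^*)\hat Py\|^2\rangle\le\langle D\rangle\|y\|^2=O_P(T/n)$. The triangle inequality then gives $\sqrt L=\sqrt\Delta+o_P(1)$.

With probability tending to one, $p\ge\operatorname{tr}P^*\ge\operatorname{tr}(P^*\hat P)=p-D$. Hence $\langle\operatorname{tr}P^*\rangle\to_Pp$.

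For the full model, $\hat\varepsilon-\varepsilon=\nu-\hat P\varepsilon$ has squared norm $o_P(T)$ by Lemma 6.1(a). Chebyshev's inequality gives $\bar\varepsilon\to_P0$ and $\|\varepsilon\|^2/T\to_P\sigma^2$. Hence $\hat\sigma^2\to_P\sigma^2$.

Finally, $w$ lies in the exogenous span of $\mu$ and the range of $P^*$. Lemma 6.2(b) yields

$$S:=\kappa\big(\hat\Gamma_\kappa-\|\varepsilon\|^2/T\big)=L+o_P(1)\sqrt L+\sigma^2p+o_P(1).$$

Thus (2) holds, and Lemma 3.1 applies. □

**Proof of Proposition 3.2.** (a) Lemma 6.1(b) gives $a-a_0=O_P(\rho)=o_P(\kappa^{-1/2})$, and $a_0$ vanishes outside $m_0$.

(b) Take $U$ and $\bar U$ for the full model. For any $k>0$,

$$\|U_t\|^21_{\{\|U_t\|>k\}}\le4\|U_t-\bar U_t\|^2+16\|\bar U_t\|^4/k^2 .$$

So, with probability at least $1-C/k^2-o(1)$, the full-sample mean of the matrices $U_tU_t'1_{\{\|U_t\|\le k\}}$ is at least $I/2$.

By Hoeffding (1963), the mean of $\kappa$ draws without replacement from numbers in $[-k^2,k^2]$ differs from the population mean by more than $x$ with probability at most $2\exp(-\kappa x^2/(2k^4))$. Apply this with $x=1/(4p)$ to every entry and every split. Outside a further event of probability at most $2p^2b\exp(-\kappa/(32p^2k^4))=o(1)$, we get $G_c\ge I/4$ for all splits. Now let $k\to\infty$.

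(c) The matrix $Z'Z/T$ is a convex combination of $Z_s'Z_s/d$ and $Z_c'Z_c/\kappa$. Hence $Z_c'Z_c/\kappa\to_P\Sigma_Z$ uniformly over the splits. With probability tending to one, the smallest singular values of the matrices $(F_cH',W_c)/\sqrt\kappa$ are therefore bounded away from zero. It remains to show that $\max_c\|\tilde F_c-F_cH'\|^2/\kappa\to_P0$.

By (4), Jensen's inequality and the fourth power of (3),

$$\sum_t\|\tilde F_t-HF_t\|^4\le O_P(1)\,\frac1T\sum_{t,u}(TR_{tu})^4=O_P(1+T/N^2).$$

The Cauchy–Schwarz inequality now gives

$$\max_c\frac{\|\tilde F_c-F_cH'\|^2}\kappa=O_P\bigg(\Big(\frac1\kappa+\frac T{\kappa N^2}\Big)^{1/2}\bigg)=o_P(1).\qquad\square$$
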